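# ELECTRE TRI-nB, pseudo-disjunctive: a threshold law for the proportion of maximal antichains

Claude

*Autonomous unpublished manuscript*

**Abstract.** ELECTRE TRI-nB sorts alternatives by comparing them with limiting profiles, under a pseudo-conjunctive or a pseudo-disjunctive rule. Take two categories, given finite scales, profiles chosen among the alternatives, and dominance as the outranking relation. Bouyssou, Marchant and Pirlot showed that the partitions produced by the two rules then correspond to the antichains and to the maximal antichains of a product of chains.

We determine the logarithm of the proportion of maximal antichains, up to absolute constant factors, for all $n\ge2$ and all chain lengths $m_1\ge\dots\ge m_n\ge2$. As the number of alternatives grows, the proportion itself is $e^{-\lambda}+o(1)$, where $\lambda=m_2\cdots m_n(m_2+\dots+m_n-n+2)/m_1$. In this setting, the two rules are thus asymptotically equally expressive exactly when $\lambda\to0$. For bounded $n$ and $m_1/m_2\to\infty$, the logarithm of the proportion is asymptotic to $-\lambda$.

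## 1 Introduction

ELECTRE TRI-nB (Fernández et al., 2017) assigns alternatives to ordered categories whose boundaries are described by sets of profiles. Its pseudo-conjunctive rule can produce every monotone twofold partition of a finite product set (Bouyssou, Marchant and Pirlot, 2023).

Bouyssou, Marchant and Pirlot (2024), cited below as BMP24, asked how much expressivity is lost with the pseudo-disjunctive rule. When outranking is dominance, they reduced this question to the comparison of two numbers: the number $d_E$ of antichains and the number $d_F$ of maximal antichains in $X=[m_1]\times\dots\times[m_n]$. Their tables, for chains of equal length, suggest that $d_F/d_E$ tends to $0$.

Much is known about $d_E$ for chains of equal length (Falgas-Ravry, Räty and Tomon, 2023; Jenssen, Park and Sarantis, 2026; Ashkenazi, 2026, 2027). The closest results on $d_F$ concern two special cases. For $n=2$, there is a recurrence due to Covington (2004). For binary attributes, Kleitman (1969) and Ilinca and Kahn (2013) give $\ln d_F\sim\frac12\ln d_E$, which is more precise than what we obtain in that case.

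This paper treats all products of chains. Let $n\ge2$ and $m_1\ge\dots\ge m_n\ge2$, and put
$$\Delta=\ln\frac{d_E}{d_F},\qquad \lambda=\frac{m_2\cdots m_n\,(m_2+\dots+m_n-n+2)}{m_1}.$$
We prove three results.

- Theorem 11 determines $\Delta$ up to absolute constant factors, whatever the number and the lengths of the chains.
- Theorem 12 gives $\Delta\sim\lambda$ when the first chain is long enough. For bounded $n$, it suffices that $m_1/m_2\to\infty$.
- Theorem 13 gives $d_F/d_E=e^{-\lambda}+o(1)$ whenever $|X|\to\infty$.

Hence the decay observed in BMP24 holds for all equal scales, whereas a single sufficiently fine scale makes the ratio tend to $1$.

Balanced scales are handled by containers. For one long scale, we bound $\Delta$ in terms of a flow attached to a random linear extension of the other attributes. The main work is to show that this flow does not concentrate on a small set.

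## 2 Framework and notation

The set $X$ is ordered coordinatewise. A partition $\langle\mathcal A,\mathcal U\rangle$ of $X$ is *monotone* if $\mathcal A$ is an up-set. It is determined by the antichain $\mathcal A_*$ of minimal elements of $\mathcal A$.

Let the profiles form an antichain of $X$. The pseudo-conjunctive rule puts $x$ in $\mathcal A$ iff $x$ is at least as large as some profile. The pseudo-disjunctive rule puts $x$ in $\mathcal U$ iff $x$ is strictly smaller than some profile. The first rule yields all monotone partitions. The second yields those for which $\mathcal A_*$ is a maximal antichain (BMP24, Section 5.2).

We count as in Section 6 of BMP24: the scales are given, equivalent levels are not merged, and a category may be empty. Merging equivalent levels preserves the maximality of $\mathcal A_*$, and dominance is a particular outranking relation. So $d_F/d_E$ is also a lower bound on the proportion of monotone partitions that are representable after merging, or with thresholds, coalitions and vetoes. Our upper bounds on this proportion do not apply to those richer models.

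Write $m=m_1$, $Y=[m_2]\times\dots\times[m_n]$ and $q=|Y|$. The rank of $y\in Y$ is $\operatorname{rk}y=1+\sum_{i\ge2}(y_i-1)$. It runs from $1$ to $R=1+\sum_{i\ge2}(m_i-1)$. Let $Y_j$ be the set of elements of rank $j$, let $\ell_j=|Y_j|$, and let $\ell=\max_j\ell_j$. We put
$$\beta=\frac qm,\qquad \kappa=\frac\ell\beta,\qquad \Phi=\sum_{j=1}^R\min(\ell_j,\beta),\qquad r(s)=|\{j:\ell_j\ge s\}|\quad(s>0).$$
Thus $\lambda=\beta R$. The *width* of a poset is the size of its largest antichain, and $W$ is the width of $X$. The definitions give
$$W\le q\le2^{R-1},\qquad q\min(1,1/\kappa)\le\Phi\le\min(q,\lambda).\tag{1}$$

We write $a\asymp b$ if $a/b$ lies between two positive constants. These constants, and the positive constants denoted by $c$, are absolute unless otherwise stated.

## 3 Antichains in products of chains: a digest

We use Dilworth's theorem and the following classical facts. For the first two, see Anderson (1987, Ch. 2 and 4).

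**(A)** The sequence $(\ell_j)$ is symmetric and log-concave. There is a random maximal chain of $Y$ whose element of rank $j$ is uniform in $Y_j$, for every $j$. Hence every antichain $B$ satisfies $\sum_j|B\cap Y_j|/\ell_j\le1$, and the width of a union of ranks is the size of the largest one.

**(B)** A product of chains of lengths $k_i\ge2$ has width $\asymp\prod k_i/(\sum k_i^2)^{1/2}$. With $\sigma^2=\sum_{i\ge2}m_i^2$, this gives
$$\kappa\asymp m/\sigma,\qquad W\asymp mq/\sqrt{m^2+\sigma^2}.\tag{2}$$
So $\kappa$ measures how far the first scale exceeds the others.

**(C)** The volumes of the parallel sections of a convex body form a log-concave function (Brunn–Minkowski).

For $Q\subseteq Y$, let $\mathcal O_Q(a)$ be the polytope of nondecreasing maps $Q\to[0,a]$, and write its volume as $V_Qa^{|Q|}$. Let $\omega_Q(k)$ be the number of integer points in $\mathcal O_Q(k)$. This is also the number of antichains in $[k]\times Q$. We omit the index when $Q=Y$, so that $d_E=\omega(m)$.

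Add to $Y$ a new least element $\hat0$ and a new greatest element $\hat1$. A *cover* is a pair $(x,y)$ with $x<y$ and nothing in between. Extend $u\in\mathcal O(a)$ by $u(\hat0)=0$ and $u(\hat1)=a$. For $y\in Y$, let $u^-(y)$ be the maximum of $u$ over the lower covers of $y$, and $u^+(y)$ its minimum over the upper covers.

**(D)** Let $\mathcal C(a)$ be the polytope of nonnegative vectors indexed by $Y$ whose sum on every chain is at most $a$. The map $u\mapsto u-u^-$ is a volume-preserving bijection from $\mathcal O(a)$ onto $\mathcal C(a)$ (Stanley, 1986).

The next two lemmas are standard. Log-concavity of $\omega_Q$ is due to Brenti (1989), and chain partitions are used for the same purpose as in Lemma 2 by Falgas-Ravry et al. (2023).

**Lemma 1.** *Let $Q$ be a union of $\rho$ consecutive ranks. Then $V_Qk^{|Q|}\le\omega_Q(k)\le V_Q(k+\rho)^{|Q|}$, and $\omega_Q$ is log-concave.*

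*Proof.* Rounding down maps $\mathcal O_Q(k)$ to its integer points, with fibres of volume at most $1$. This gives the first inequality.

Let $j(y)\in[\rho]$ be the rank of $y$ within $Q$. As $g$ runs over the integer points, the cubes $g+j-1+[0,1)^Q$ are disjoint and lie in $\mathcal O_Q(k+\rho)$. This gives the second.

In a distributive lattice, $|A||B|\le|A\wedge B||A\vee B|$ (Daykin, 1977). Apply this to the nondecreasing integer maps with values in $[1,k]$ and those with values in $[0,k+1]$. We obtain $\omega_Q(k-1)\omega_Q(k+1)\le\omega_Q(k)^2$. ∎

**Lemma 2.** *If the finite posets $Z,Z'$ have widths $w,w'$, then $Z\times Z'$ has at most $\exp\big(2\sqrt{|Z||Z'|ww'}\big)$ antichains.*

*Proof.* The number of antichains in $[a]\times[b]$ is
$$\sum_i\binom ai\binom bi\le\sum_i\frac{(ab)^i}{i!^2}\le e^{2\sqrt{ab}}.$$
Partition $Z$ and $Z'$ into $w$ and $w'$ chains, multiply this bound over the resulting rectangles, and apply the Cauchy–Schwarz inequality. ∎

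## 4 The case of balanced scales

We first show that large maximal antichains are rare in any poset.

**Lemma 3.** *Let $Z$ be a poset with at most $N$ elements and with $a(Z)$ antichains. For $0<k\le N$, it has at most $2a(Z)e^{-k^2/(10N)}$ maximal antichains of size at least $k$.*

*Proof.* Put $\alpha=k/(4N)$. For an antichain $B'$, let $\operatorname{Fr}(B')$ be the set of elements outside $B'$ that are incomparable to all its elements.

Let $B$ be a maximal antichain with $|B|\ge k$. Call $T\subseteq B$ *good* if $|\operatorname{Fr}(B\setminus T)|\le k/2$. Form $T$ by selecting the elements of $B$ independently with probability $\alpha/(1+\alpha)$. Each $x\in Z$ is comparable or equal to some $b\in B$, and $x\in\operatorname{Fr}(B\setminus T)$ requires $b\in T$. By Markov's inequality, $T$ is good with probability at least $1/2$. Hence
$$\sum_{T\text{ good}}\alpha^{|T|}\ge\tfrac12(1+\alpha)^k.$$

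Sum the left side over all such $B$, grouping the terms by $B'=B\setminus T$. Since $T\subseteq\operatorname{Fr}(B')$, the total is at most $a(Z)(1+\alpha)^{k/2}$. The lemma follows from $\ln(1+\alpha)\ge4\alpha/5$. ∎

We apply this inside containers, following the method of Kleitman and Winston (1982). A related method is used by Ilinca and Kahn (2013).

**Proposition 4.** *If $\kappa\le\kappa_0$, then $\Delta\asymp W$, with constants depending only on $\kappa_0$.*

*Proof.* All constants in this proof may depend on $\kappa_0$.

*Part 1: upper bound.* Let $X'$ and $X''$ be the products of the chains of odd and of even index, and let $w',w''$ be their widths. In each of them, the sum of the squared lengths lies between $\sigma^2/2$ and $m^2+\sigma^2$. Since $m=O(\sigma)$ by (2), fact (B) gives
$$M:=|X'|w''+|X''|w'\asymp W.$$
By Lemma 2, $\Delta\le\ln d_E\le M$. Note also that $|X|\le M^2$.

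*Part 2: comparabilities in large sets.* Let $d\ge1$ be an integer and let $Z\subseteq X$ satisfy $|Z|\ge3dM$. We claim that some element of $Z$ is comparable to at least $d^2$ others.

Minimum chain partitions of $X'$ and $X''$ divide $X$ into rectangles $[a]\times[b]$, and the sum of $a+b$ over these rectangles is $M$. One of them contains at least $3d(a+b)$ elements of $Z$, which forces $a,b\ge3d$. Cut it into $d\times d$ squares, possibly truncated at the border.

The squares lie on at most $(a+b)/d+1\le3(a+b)/(2d)$ increasing diagonals. Some diagonal therefore contains at least $2d^2$ elements of $Z$. Elements in different squares of a diagonal are comparable, which proves the claim.

*Part 3: containers.* Fix an integer $i_0\ge1$ and put $N=3\cdot2^{i_0}M$. We build a binary tree of pairs $(T,Z)$ with root $(\varnothing,X)$. A pair with $|Z|<N$ is a leaf. Any other pair is in *phase* $i$, where $3\cdot2^iM\le|Z|<3\cdot2^{i+1}M$.

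For a pair in phase $i$, choose $x\in Z$ comparable to at least $4^i$ other elements of $Z$. The first child removes $x$ from $Z$. The second child adds $x$ to $T$, and removes from $Z$ both $x$ and all elements comparable to it.

The antichains of $X$ correspond bijectively to the choices of a leaf $(T,Z)$ and an antichain $B$ of $Z$, through $T\cup B$. If $T\cup B$ is maximal in $X$, then $B$ is maximal in $Z$.

On any branch, phase $i$ has at most $3\cdot2^iM$ steps. At most $3M/2^i+1\le4M/2^i$ of them go to a second child, where we used $|X|\le M^2$. The positions of these steps in each phase determine the branch. Since $\sum_{j\le k}\binom aj\le(ea/k)^k$ for $0<k\le a$, the number of leaves is at most
$$\exp\Big(4M\sum_{i\ge i_0}2^{-i}\ln(3\cdot4^i)\Big).$$
This is at most $e^{W/4}$ if the constant $i_0$ is large enough.

*Part 4: lower bound.* Take $k=\varepsilon W$, with $\varepsilon>0$ a constant small enough that $k\le N$ and $(eN/k)^k\le e^{W/4}$. In each leaf, use Lemma 3 for the antichains of size at least $k$, and count all subsets of smaller size. We get
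$$d_F\le2d_E\,e^{-k^2/(10N)}+e^{W/2}.$$
As $d_E\ge2^W$, this yields $\Delta\ge cW-\ln3$, which suffices for large $W$. Since $|X|\le M^2$, only finitely many products remain. Each has $\Delta>0$, because the empty antichain is not maximal. ∎

## 5 A flow on the remaining attributes

This section concerns $Y$ only. Let $u$ be uniform in $\mathcal O(q)$, and put
$$H(y)=\mathbb E\,u(y),\qquad t(y)=u^+(y)-u^-(y),\qquad f(y)=\mathbb E\,[1/t(y)].$$
The intervals $[u^-(y),u^+(y)]$ are also central in Aires and Kahn (2025). Part 1 of the next lemma is a geometric form of the recurrence for linear extensions of Edelman, Hibi and Stanley (1989). Part 3 is a form of Minkowski's first inequality.

### 5.1 Basic properties

For a cover $e=(x,y)$, let
$$f_e=\lim_{s\downarrow0}s^{-1}\,\mathbb P\big(u(y)-u(x)<s\big).$$
The limit exists because, for small $s$, this probability is a polynomial in $s$ with no constant term.

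**Lemma 5.**

1. *There is a random maximal chain from $\hat0$ to $\hat1$ that uses each cover $e$ with probability $f_e$ and each $y\in Y$ with probability $f(y)$. In particular, $f\le1$ and $\sum_yf(y)=R$.*
2. *For a cover $e=(x,y)$, we have $f_e\,(H(y)-H(x))\le1$. If $y\in Y$, we also have $f(y)(H(y)-H(x))\ge1/2$.*
3. *For all $a\in[0,\infty)^Y$, we have $\mathbb P(u-u^-\ge a)\le\exp\big(-\sum_ya_yf(y)\big)$.*

*Proof.* Since $q\ge2$, the increments of $u$ on two distinct covers have linearly independent linear parts. For fixed $C$, both are therefore below $Cs$ with probability $O(s^2)$.

Given the other coordinates, $u(y)$ is uniform on $[u^-(y),u^+(y)]$. Hence
$$\mathbb P\big(u(y)-u^-(y)<s\big)=\mathbb P\big(u^+(y)-u(y)<s\big)=\mathbb E\min(1,s/t(y)).$$
Divide by $s$ and let $s\downarrow0$. The sum of $f_e$ over the covers entering $y$ equals $f(y)$, and so does the sum over those leaving $y$. At the least element $y$ of $Y$, we have $\mathbb P(u(y)\ge s)=(1-s/q)^q$, so the flow has value $1$. Decomposing it into paths proves Part 1.

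By (C), the function $s\mapsto\mathbb P(u-u^-\ge sa)$ is log-concave. At $0$, it has value $1$ and right derivative $-\sum_y a_yf(y)$. This proves Part 3.

The same argument gives $\mathbb P(u(y)-u(x)\ge s)\le e^{-sf_e}$. Integrating gives the first inequality of Part 2. For the second,
$$H(y)-H(x)\ge\mathbb E[u(y)-u^-(y)]=\tfrac12\mathbb E\,t(y)\ge\frac1{2f(y)}.\qquad∎$$

### 5.2 An estimate independent of the number of attributes

The next lemma shows that a fixed share of the flow is well spread.

**Lemma 6.** *For all $s>0$, we have $\sum_y\min(f(y),1/s)\ge c\,r(s)$.*

*Proof.* We may assume $r(s)>0$. If $R=2$, then $Y=[2]$ and $f\equiv1$, and the claim is immediate. Let $R\ge3$, and put $b=\lceil R/2\rceil$ and $L_k=\ell_1+\dots+\ell_k$.

*Part 1: for $k\le b$, a down-set $I$ of size $L_k$ has width at most $\ell_k$.* Let $B\subseteq I$ be an antichain and put $x_j=|B\cap Y_j|/\ell_j$. The random chain in (A) gives $\sum_j x_j\le1$ and $|I\cap Y_i|/\ell_i\ge\sum_{j\ge i}x_j$. Hence $\sum_jx_jL_j\le L_k$.

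Let $\varphi$ be the piecewise linear function with $\varphi(0)=0$ and $\varphi(L_j)=\ell_j$. Its slopes are $1-\ell_{j-1}/\ell_j$, with $\ell_0=0$. So it is concave, and nondecreasing on $[0,L_b]$. Therefore
$$|B|=\sum_jx_j\varphi(L_j)\le\varphi\Big(\sum_jx_jL_j\Big)\le\ell_k.$$

*Part 2: many elements have small $t$.* Let $(R+3)/4\le k\le b$. By log-concavity and (1), $\ell_k/\ell_{k-1}\le q^{1/(k-1)}\le16$. Thus $L_k\le17L_{k-1}$.

Let $I$ be the down-set formed by the $L_k$ elements with the smallest values of $u$. The sorted coordinates of $u$ are distributed as the order statistics of $q$ independent uniform points of $[0,q]$. By Markov's inequality, $\max_Iu\le2L_k$ with probability at least $1/2$. Suppose that this happens, and partition $I$ into at most $\ell_k$ chains.

At least $L_{k-1}$ elements are not the top of their chain. For such an element $y$, the number $t(y)$ is at most the value of $u$ at its successor minus the value at its predecessor, the latter being $0$ if there is none. The sum of $t$ over these elements is thus at most $4\ell_kL_k\le68\ell_kL_{k-1}$. So at least $L_{k-1}/2$ of them have $t\le136\ell_k$. Consequently,
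$$\mathbb E\,|\{y:t(y)\le136\ell_k\}|\ge L_k/68.\tag{3}$$

*Part 3: summation.* The interval $[(R+3)/4,b]$ contains at least $R/6$ integers. Those with $\ell_k\ge s$ form an interval $\{a,\dots,b\}$ of size at least $\min(R/6,r(s)/2)\ge r(s)/6$. By Jensen's inequality and (3),
$$\begin{aligned}\sum_y\min(f(y),1/s)&\ge\int_0^{1/s}\mathbb E\,|\{y:1/t(y)\ge z\}|\,dz\\&\ge\frac1{68\cdot136}\Big[\frac{L_b}{\ell_b}+\sum_{k=a}^{b-1}L_k\Big(\frac1{\ell_k}-\frac1{\ell_{k+1}}\Big)\Big].\end{aligned}$$
The bracket equals $L_a/\ell_a+b-a$, which is at least $b-a+1$. ∎

### 5.3 Almost all of the flow is well spread

The average of $f$ is $R/q$. For bounded $n$, we now show that elements far above this average carry a negligible part of the flow. The proof is modelled on the reverse maximal inequalities of Stein (1969) and Gehring (1973).

**Lemma 7.** *For all $A>1$,*
$$\sum_{y:\,f(y)\ge AR/q}f(y)\le\frac{73\,n^3R}{\ln A}.$$

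*Proof.* Given $z>0$, call $y$ *heavy* if $f(y)\ge z$. Let $G(z)$ be the number of heavy elements and $T(z)$ the sum of $f$ over them.

Fix $z\ge R/q$ and put $s=1/(8nz)$, so that $2sR<q/2$. Call a cover $(x,y)$ with $x,y\in Y$ *short* if $H(y)-H(x)\le s$. Let $Z$ be the set of $y\in Y$ such that
$$H(y)-H(x)\le2s(\operatorname{rk}y-\operatorname{rk}x)\quad\text{for some }x<y\text{ in }Y.$$

*Part 1: $|Z|\le4nG(z)$.* For such $x$ and $y$, choose $i$ with $k=y_i-x_i\ge(\operatorname{rk}y-\operatorname{rk}x)/n$. Descend from $y$ by $k$ steps in direction $i$. The endpoint is still at least $x$, so the increments of $H$ on these steps have sum at most $2snk$. At least half of them are at most $4sn$. By Lemma 5(2), the upper ends of these steps are heavy.

Thus $y$ lies in an axis-parallel segment in which at least half of the elements are heavy. On a given line, take a minimal subfamily of these segments with the same union. It covers each point at most twice. The size of the union is therefore at most four times the number of heavy elements on the line. Summing over lines and directions proves Part 1.

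*Part 2: the sum of $f_e$ over short covers is at most $2n|Z|/s$.* Let $y_1<\dots<y_R<y_{R+1}=\hat1$ be the random chain of Lemma 5(1), without $\hat0$. Put $\tau_j=H(y_{j+1})-H(y_j)$, and define
$$v_1=0,\qquad v_{j+1}=\max(0,\,v_j+2s-\tau_j).$$
If $j\le R$ and $v_j>0$, then $y_j\in Z$: take $x=y_i$ for the last $i<j$ with $v_i=0$. It follows that
$$v_{j+1}-v_j\ge s\,\mathbf 1[\tau_j\le s]-\tau_j\,\mathbf 1[y_j\in Z].\tag{4}$$

Let $i$ be the last index such that $(y_i,y_{i+1})$ is short and $H(y_i)\le q/2$, if there is one. Then $v_k=0$ for some $k$ with $i<k\le R+1$. Otherwise we would have
$$v_{R+1}=v_i+\sum_{j=i}^R(2s-\tau_j)\le2sR-q/2<0.$$

Sum (4) over $j<k$. The number of short covers of the chain whose lower end has $H\le q/2$ is then at most $s^{-1}\sum_{j:\,y_j\in Z}\tau_j$. This also holds trivially if $i$ does not exist. By Lemma 5(2), the expectation of this bound is at most $n|Z|/s$, since at most $n$ covers leave any element.

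Reversing all the scales preserves the flow and exchanges $H$ with $q-H$. So the same bound holds for the remaining short covers, and Part 2 follows.

*Part 3: integration.* The number $T(z)$ is the total flow leaving heavy elements. The cover ending at $\hat1$ carries flow $1$. Every other cover leaving a heavy element is short or carries at most $1/s$. Hence
$$T(z)\le1+\frac{2n|Z|}s+\frac{nG(z)}s\le1+72n^3zG(z).$$
Now $T$ is nonincreasing and $\int_0^\infty G(z)\,dz=R$. Integrating against $dz/z$ over $[R/q,AR/q]$ gives
$$T(AR/q)\le1+72n^3R/\ln A.$$
If $AR/q>1$, the left side is $0$. Otherwise $\ln A\le\ln q\le R$, and the term $1$ is at most $R/\ln A$. ∎

## 6 The case of one long scale

### 6.1 Upper bounds for $\Delta$

We need a variant of $\Phi$, namely
$$\Psi=\Phi+\sum_{j:\,\ell_j<\beta}\ell_j\ln\frac\beta{\ell_j}=\int_0^\beta r(s)\ln\frac\beta s\,ds.$$
Since $r(s)\le R$, we always have $\Phi\le\Psi\le\lambda$.

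**Lemma 8.** *Let $\kappa\ge e$ and write $r=r(\beta)$. Then*
$$r(\beta/\kappa)\le8r,\qquad r\le8\,r(\beta\sqrt\kappa)\le\frac{8m}{\sqrt\kappa},\qquad \beta r\le\Phi\le\Psi\le12\beta r,\qquad m\le13\kappa r.$$

*Proof.* We first show that, for $0<x<1$ and $v\ge1$,
$$r(\ell x^v)\le4v\,r(\ell x).\tag{5}$$
Put $b=\lceil R/2\rceil$, and $\ell_j=0$ for $j\le0$. Let $k$ be the least positive integer with $\ell_{b-k}<\ell x$. Then $r(\ell x)\ge k$. By log-concavity, $\ell_{b-i}<\ell x^v$ for all $i\ge vk$. By symmetry, $r(\ell x^v)\le2\lceil vk\rceil\le4vk$, which is (5).

The first two assertions follow from (5) with $v=2$ and from $r(s)\le q/s$. Next, (5) gives $r(\beta e^{-z})\le4(1+z)r$ for $z\ge0$. Hence
$$\Psi\le4\beta r\int_0^\infty(1+z)ze^{-z}\,dz=12\beta r,$$
while $\beta r\le\Phi$ is clear. Finally, $q\le r\ell+\Phi\le13r\ell$, and we divide by $\beta$. ∎

**Proposition 9.**

1. *If $\kappa\ge2^{14}$, then $\Delta\le57\,\Phi$.*
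2. *For every integer $k\ge1$ with $kR<m$, we have $\Delta\le\dfrac{1+1/k}{1-kR/m}\,\lambda$.*

*Proof.* Let $Q$ be a union of $\rho\le m$ consecutive ranks, and let $j(y)\in[\rho]$ be the rank within $Q$. Each nondecreasing map $g:Q\to\{0,\dots,m-\rho\}$ gives an antichain
$$\{(m+1-g(y)-j(y),\,y):y\in Q\}.$$
Extend it to a maximal antichain of $X$. The extension meets each column $[m]\times\{y\}$ at most once, so it determines $g$. Therefore
$$d_F\ge\omega_Q(m-\rho).\tag{6}$$

*Part 1.* Let $Q$ consist of the ranks with $\ell_j\ge\beta/\kappa$. By Lemma 8, $\rho\le8r\le m/2$. Lemma 1 gives
$$\ln\frac{\omega_Q(m)}{\omega_Q(m-\rho)}\le q\ln\frac{m+\rho}{m-\rho}\le4\beta\rho\le32\beta r.$$
The poset $Y\setminus Q$ has at most $\Phi$ elements and width at most $\beta/\kappa$. By Lemmas 2 and 8,
$$\ln\omega_{Y\setminus Q}(m)\le2\sqrt{m\Phi\beta/\kappa}\le25\beta r.$$
Now use $d_E\le\omega_Q(m)\,\omega_{Y\setminus Q}(m)$ and (6).

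*Part 2.* Take $Q=Y$. By (6) and both assertions of Lemma 1,
$$\Delta\le\ln\frac{\omega(m)}{\omega(m-R)}\le\frac1k\ln\frac{\omega(m)}{\omega(m-kR)}\le\frac qk\ln\frac{m+R}{m-kR}\le\frac{q(k+1)R}{k(m-kR)}.\qquad∎$$

### 6.2 A lower bound for $\Delta$

Encode a monotone partition by its *height function* $h$, where $h(y)$ is the number of elements of $\mathcal A$ in the column $[m]\times\{y\}$. The height functions are the integer points of $\mathcal O(m)$. Call $y$ a *defect* of $h$ if
$$h(y)=h^-(y)\le h^+(y)-2.$$

A defect prevents $\mathcal A_*$ from being maximal. To see this, consider $x=(m-h(y),y)$. It belongs to $\mathcal U$, so it is above no element of $\mathcal A_*$. Its column contains no element of $\mathcal A_*$, because $h(y)=h^-(y)$. In a column $y'>y$, every element of $\mathcal A_*$ has first coordinate $m+1-h(y')<m-h(y)$. Hence $x$ is incomparable to all of $\mathcal A_*$.

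The next proposition bounds the cost of avoiding defects in terms of the flow. Put
$$\beta'=\frac{\beta}{1+\Phi/q},\qquad S_D=\sum_{y\in Y}\big(1-e^{-D\beta'f(y)}\big).$$

**Proposition 10.** *For every integer $D\ge2$,*
$$\Delta\ge\Big(1-\frac1{\sqrt D}\Big)\frac{S_D}D-\frac{7(\Delta+\Psi)}{\sqrt D}.$$

*Proof.* Put $K=\Delta+\Psi$ and $\eta=D^{-1/2}$. Let $\operatorname{def}(h)$ be the number of defects of $h$, and let $\Gamma(\theta)=\sum_h\theta^{\operatorname{def}(h)}$. Then $\Gamma(1)=d_E$ and $\Gamma(0)\ge d_F$. Fix $\theta\in(0,1]$, and choose $h$ with probability $\theta^{\operatorname{def}(h)}/\Gamma(\theta)$.

*Part 1: comparison with a uniform measure.* Put $\delta_j=\min(1,\ell_j/\beta)$ and
$$m'=m+\sum_j\delta_j=m(1+\Phi/q).$$
With independent variables $\xi_y$ uniform on $[0,1)$, define
$$x_y=h(y)-h^-(y)+\delta_{\operatorname{rk}y}\,\xi_y.$$
By (D), the vector $x$ lies in $\mathcal C(m')$ and its integer part determines $h$. Let $\nu$ be its law, and let $\mu$ be the uniform law on $\mathcal C(m')$.

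Each $h$ has probability at most $1/d_F$, and $d_E\ge Vm^q$ by Lemma 1. Hence
$$\frac{d\nu}{d\mu}\le\frac{V(m')^q}{d_F}\prod_j\delta_j^{-\ell_j}\le e^\Delta(1+\Phi/q)^q\prod_j\delta_j^{-\ell_j}\le e^K.$$
By Jensen's inequality, every bounded measurable $F$ satisfies
$$\mathbb E_\nu F\le K+\ln\mathbb E_\mu e^F.\tag{7}$$
Let $N_s$ denote the number of $y$ with $x_y<s$.

*Part 2: $N_D$ is large.* Under $\mu$, the vector $x$ has the law of $(u-u^-)/\beta'$, with $u$ as in Section 5. Form $T\subseteq Y$ by selecting elements independently with probability $\eta$. By Lemma 5(3),
$$\begin{aligned}\mathbb E_\mu(1-\eta)^{N_D}&=\mathbb E_T\,\mu(x_y\ge D\text{ for all }y\in T)\\&\le\prod_y\big(1-\eta+\eta e^{-D\beta'f(y)}\big)\le e^{-\eta S_D}.\end{aligned}$$
Apply (7) to $F=N_D\ln(1-\eta)$, and use $\eta\le-\ln(1-\eta)\le\eta/(1-\eta)$. This gives
$$\mathbb E_\nu N_D\ge(1-\eta)S_D-K/\eta.\tag{8}$$

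*Part 3: $N_2$ is small.* At most $\Phi/\beta$ ranks have $\delta_j=1$, and the other ranks contain at most $\Phi$ elements. On the ranks with $\delta_j=1$, replace $x_y$ by $x_y+\min(x_y,2)$.

This is an injective piecewise linear map from $\mathcal C(m')$ into $\mathcal C(m'+2\Phi/\beta)$. Its Jacobian is at least $2^{N_2-\Phi}$. Comparing volumes gives
$$\mathbb E_\mu2^{N_2}\le2^\Phi(1+2\Phi/q)^q\le e^{3\Phi}.$$
By (7) and $\Phi\le K$,
$$\mathbb E_\nu N_2\le(K+3\Phi)/\ln2\le6K.\tag{9}$$

*Part 4: from small increments to defects.* Fix $y$ and condition on the values of $h$ elsewhere. If $h^+(y)-h^-(y)\le1$, then $x_y<2$. Otherwise $y$ is a defect exactly when $h(y)$ takes its least possible value, $h^-(y)$.

Raising $h(y)$ within its allowed interval destroys no defect at another element $z$. Indeed, if $z$ is a lower cover of $y$, only $h^+(z)$ can change, and it increases. If $z$ is an upper cover, only $h^-(z)$ can change, and it cannot do so when it already equals $h(z)$.

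In the second case, each possible value of $h(y)$ therefore has conditional probability at most $1/\theta$ times that of the value $h^-(y)$. At most $D$ values give $x_y<D$. Summing over $y$, we obtain
$$\mathbb E_\nu N_D\le\mathbb E_\nu N_2+\frac D\theta\,\mathbb E\operatorname{def}(h)=\mathbb E_\nu N_2+D\,(\ln\Gamma)'(\theta).$$
With (8) and (9), this gives
$$D\,(\ln\Gamma)'(\theta)\ge(1-\eta)S_D-7K/\eta.$$
Integrate over $\theta\in(0,1]$, and use $\ln\Gamma(1)-\ln\Gamma(0)\le\Delta$. ∎

## 7 The general case

Recall that $n\ge2$ and $m_1\ge\dots\ge m_n\ge2$ throughout.

**Theorem 11.** *For every such product of chains, with absolute constants,*
$$\ln\frac{d_E}{d_F}\asymp\min\Big(W,\ \sum_{j=1}^R\min\Big(\ell_j,\frac{m_2\cdots m_n}{m_1}\Big)\Big).$$

*Proof.* The right side is $\min(W,\Phi)$. Suppose first that $\kappa\ge2^{14}$, and take $D=\lfloor\sqrt\kappa\rfloor$. We have $\beta'\ge\beta/2$ and $1-e^{-x}\ge\frac12\min(x,1)$. By Lemmas 6 and 8,
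$$\frac{S_D}D\ge\frac\beta4\sum_y\min\Big(f(y),\frac1{D\beta}\Big)\ge\frac{c\beta}4\,r(\beta\sqrt\kappa)\ge\frac{c\,\Phi}{384}.$$
Lemma 8 also gives $\Psi\le12\Phi$.

Proposition 10 now shows that $\Delta$ is at least a constant multiple of $\Phi$ once $\kappa$ exceeds a suitable absolute constant $\kappa_0\ge2^{14}$. By Proposition 9(1), $\Delta\asymp\Phi$ in this range. Moreover, (1) and (2) give $W\asymp q\ge\Phi$, so $\min(W,\Phi)\asymp\Phi$.

If $\kappa\le\kappa_0$, then $\Phi\ge W/\kappa_0$ by (1). So $\min(W,\Phi)\asymp W$, and Proposition 4 applies. ∎

When the first scale is long enough, we also obtain the exact constant.

**Theorem 12.** *Consider a sequence of products along which*
$$\frac{m_1}{m_2\cdots m_n}\to\infty\qquad\text{or}\qquad\frac{\ln(m_1/m_2)}{n^3}\to\infty.$$
*Then $\ln(d_E/d_F)\sim\lambda$. In particular, this holds if $n$ is bounded and $m_1/m_2\to\infty$.*

*Proof.* Since $R\le q$ and $R\le nm_2$, both hypotheses imply $R/m\to0$. Proposition 9(2), with $k$ arbitrarily large, gives $\limsup\Delta/\lambda\le1$.

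For the lower bound, we choose numbers $z$ such that
$$\beta z\to0\qquad\text{and}\qquad\sum_{y:\,f(y)\le z}f(y)=(1-o(1))R.$$
Under the first hypothesis, take $z=1$. Under the second, take $z=AR/q$ with $A=\sqrt{m/R}$. Then $\beta z=\sqrt{R/m}$ and $n^3/\ln A\to0$, so Lemma 7 applies.

Since $\Phi/q\le R/m$, we also have $\beta'\sim\beta$. For fixed $D$, it follows that $S_D/D\ge(1-o(1))\lambda$. Proposition 10 and $\Psi\le\lambda$ give
$$\liminf\frac\Delta\lambda\ge\frac{1-8/\sqrt D}{1+7/\sqrt D}.$$
Let $D\to\infty$. ∎

Some restriction on $n$ is needed here. Let $m_1=n^2$, with all other attributes binary. Then $m_1/m_2\to\infty$, but binomial tail bounds give $r(\beta)=O(\sqrt{n\ln n})=o(R)$. By Lemma 8 and Proposition 9(1), $\Delta=o(\lambda)$.

The limit law for the proportion itself needs no such restriction.

**Theorem 13.** *Along every sequence of products with $|X|\to\infty$,*
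$$\frac{d_F}{d_E}=e^{-\lambda}+o(1).$$
*In particular, this ratio tends to $1$ iff $\lambda\to0$, and it tends to $0$ iff $\lambda\to\infty$.*

*Proof.* By passing to subsequences, we may suppose that each of $\lambda$ and $R$ is either bounded or tends to infinity.

Suppose that $\lambda$ is bounded. If $R\to\infty$, then $\beta=\lambda/R\to0$. If $R$ is bounded, then so is $q$, hence $m\to\infty$ and again $\beta\to0$. Theorem 12 gives $\Delta-\lambda\to0$.

Suppose that $\lambda\to\infty$. Then $R\to\infty$, since $\lambda\le R\,2^{R-1}$. We have $W\ge\max(n,m_2)\ge\sqrt R$ and $\Phi\ge R\min(1,\beta)=\min(R,\lambda)$. Theorem 11 gives $\Delta\to\infty$, so both $d_F/d_E$ and $e^{-\lambda}$ tend to $0$. ∎

As a check, the product $[m]\times[2]$ has $d_F=\binom m2+2$ and $d_E=\binom{m+2}2$. Their ratio is $1-4/m+O(m^{-2})$, and $\lambda=4/m$.

We close with the cases nearest to the tables of BMP24.

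**Corollary 14.**

1. *For $X=[m]^n$ and all $m,n\ge2$, we have $\ln(d_E/d_F)\asymp m^{n-1}/\sqrt n$.*
2. *For fixed $n$, we have $\ln(d_E/d_F)\asymp\lambda$, with constants depending only on $n$.*
3. *For $X=[m]\times[a]\times[b]$ with $a\ge b\ge2$ and $m/a\to\infty$,*
$$d_F=\exp\Big(-(1+o(1))\frac{ab(a+b-1)}m\Big)\prod_{i=1}^a\prod_{j=1}^b\frac{m+i+j-1}{i+j-1}.$$

*Proof.* For equal scales, $\kappa$ is bounded by (2), and Part 1 follows from Proposition 4 and (B).

For fixed $n$, we have $R\asymp\sigma\asymp m_2$. So (1) and (2) give $\Phi\asymp qm_2/m\asymp\lambda$ and $W\asymp q$. Part 2 follows from Theorem 11.

Part 3 is Theorem 12 combined with MacMahon's formula for $d_E$, which is the double product displayed. ∎

## 8 Conclusion

For two categories on given finite scales, with dominance as the outranking relation and profiles taken among the alternatives, we have shown that:

1. the logarithm of the expressivity ratio of the two rules is determined, up to absolute constant factors, by the width of $X$ and the rank sizes of $Y$;
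2. with equal scales, the pseudo-disjunctive rule produces a proportion of the monotone partitions that is exponentially small in the width;
3. as $|X|\to\infty$, it produces almost all of them exactly when $m_1$ is much larger than $m_2\cdots m_n(m_2+\dots+m_n-n+2)$.

In the last situation, almost all monotone partitions are also representable in the richer pseudo-disjunctive models of BMP24. Below this threshold, our results do not limit what those models can represent.

Two questions about $\Delta$ are left open. We do not know its exact leading constant for a fixed number $n\ge3$ of scales of comparable length. We also do not know whether $\Delta\sim\Phi$ whenever $\kappa\to\infty$. With our method, this would call for a substitute for Lemma 7 that is independent of $n$.

## References

Aires, M. and Kahn, J. (2025). Balancing extensions in posets of large width. arXiv:2509.11549.

Anderson, I. (1987). *Combinatorics of Finite Sets*. Oxford University Press.

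Ashkenazi, R. (2026). The number of antichains in $[t]^n$. arXiv:2612.37176.

Ashkenazi, R. (2027). Counting antichains in $[t]^n$ by flux, for large $t$. arXiv:2612.40703.

Bouyssou, D., Marchant, T. and Pirlot, M. (2023). A theoretical look at ELECTRE TRI-nB and related sorting models. *4OR*, 21.

Bouyssou, D., Marchant, T. and Pirlot, M. (2024). ELECTRE TRI-nB, pseudo-disjunctive: axiomatic and combinatorial results. arXiv preprint. Published in *Theory and Decision* (2025), doi:10.1007/s11238-025-10034-2.

Brenti, F. (1989). Unimodal, log-concave and Pólya frequency sequences in combinatorics. *Memoirs of the AMS*, 413.

Covington, M. A. (2004). The number of distinct alignments of two strings. *Journal of Quantitative Linguistics*, 11.

Daykin, D. E. (1977). A lattice is distributive iff $|A||B|\le|A\vee B||A\wedge B|$. *Nanta Mathematica*, 10.

Edelman, P., Hibi, T. and Stanley, R. P. (1989). A recurrence for linear extensions. *Order*, 6.

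Falgas-Ravry, V., Räty, E. and Tomon, I. (2023). Dedekind's problem in the hypergrid. arXiv:2310.12946.

Fernández, E., Figueira, J. R., Navarro, J. and Roy, B. (2017). ELECTRE TRI-nB: a new multiple criteria ordinal classification method. *European Journal of Operational Research*, 263.

Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica*, 130.

Ilinca, L. and Kahn, J. (2013). Counting maximal antichains and independent sets. *Order*, 30.

Jenssen, M., Park, J. and Sarantis, M. (2026). On the number of antichains in $\{0,1,2\}^n$. arXiv:2601.07650.

Kleitman, D. (1969). On Dedekind's problem: the number of monotone Boolean functions. *Proceedings of the AMS*, 21.

Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41.

Stanley, R. P. (1986). Two poset polytopes. *Discrete & Computational Geometry*, 1.

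Stein, E. M. (1969). Note on the class $L\log L$. *Studia Mathematica*, 32.
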